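\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{properties}{Properties}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}

\title{\bfseries When equivariance makes rollouts stable:\\ a dichotomy for emulators of compressible flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
Learned emulators of fluid solvers are fitted to single time steps and then iterated, and experiments suggest that equivariance keeps the iteration stable.
We prove this for smooth, local, conservative emulators of compressible Navier--Stokes solvers on periodic grids, and we determine exactly which symmetries are needed.
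If the enforced group satisfies a condition on its invariant tensors of orders two and three, then a small flux error $\eps$ in $C^2$ gives rollout error $O(\eps)$ at all times and on all grids, for disturbances of a resting gas of any fixed energy.
Otherwise, arbitrarily accurate emulators make errors of order one.
In two dimensions only the full symmetry group of the square satisfies the condition.
In three dimensions exactly three groups do, and with no symmetry, or with rotations alone, the failure occurs for almost every direction of the flux error.

\section{Introduction}

A simulation of a gas is a sequence of images whose pixels hold a density, a momentum vector, and an energy.
An emulator is a network trained to produce each image from the previous one.
In use it is fed its own output many times, and these \emph{rollouts} often fail even when single steps are very accurate.

Gregory et al.\ \cite{gi} suggested that one cause is the dependence of ordinary networks on the choice of coordinates.
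They built networks equivariant to the group $B_d$ of rotations and reflections of the pixel grid, and they observed more stable rollouts for the compressible Navier--Stokes equations.
They left open why this happens, and whether the benefit belongs to particular length scales.
It is not obvious that a group of eight elements should affect what happens after millions of steps.

Our starting point is that the danger lies in the longest waves.
Viscosity damps a wave of frequency $\xi$ at a rate of order $|\xi|^2$, while a flux error $\eps$ can amplify it at a rate of order $\eps|\xi|$.
On a large grid, no accuracy makes the second rate smaller than the first.
Amplification requires the error to make some wave speed complex.
This can happen in a gas at rest, because its entropy and shear waves all have the same speed, zero.
A suitable finite group forbids it.
Without symmetry, a topological obstruction makes it almost certain in three dimensions.

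\paragraph{Our contribution:}
We turn this linear picture into a dichotomy for nonlinear rollouts (Theorem~\ref{thm:main}).
On one side, the emulator inherits an exact entropy inequality that was never imposed on it, and its errors do not accumulate.
On the other side, the instability grows to an amplitude that does not shrink as the emulator improves.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the solvers and emulators.
Section~\ref{sec:results} states the results, and Section~\ref{sec:arch} draws consequences for architectures.
All proofs are in the Appendix.

\section{Related work}\label{sec:related}

The evidence that equivariance stabilizes rollouts has been experimental \cite{wwy,gi,hg}.
Huang and Greenberg \cite{hg} found that rotations, reflections, and conservation laws work best when all are enforced together.
Some recent three-dimensional models enforce only the rotations of the cube \cite{mcconkey}.
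Existing theory shows that equivariance improves the generalization of a single prediction \cite{elesedy}, and that it makes rollout error constant along group orbits \cite{wang26}.
Neither fact limits the growth of error in time.

The usual rollout bounds iterate a Lipschitz estimate and grow with the horizon; see for instance \cite{zhang}.
Finer analyses relate this growth to the Jacobian of the emulator \cite{ainslie,bangera}.
Another line of work builds an entropy and hyperbolicity directly into a learned flux \cite{liu}.
We know of no earlier result that derives an entropy inequality or an all-time error bound from equivariance, or that identifies the groups for which this is possible.

Several of our tools are classical.
The link between entropy and symmetrization goes back to Godunov and to Friedrichs and Lax \cite{fl}, and our energy estimates follow Ladyzhenskaya \cite{lady}.
Lattice gases already exploit the fact that a finite group can force tensors of low order to be isotropic \cite{fhp}.
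Our linear instability is a relative of the anisotropic kinetic alpha effect of Frisch, She, and Sulem \cite{aka}, in which a forcing without parity symmetry destabilizes large scales.
Our topological step is an instance of the crossing rule of Lax \cite{lax} and of Friedland, Robbin, and Sylvester \cite{frs}.
We construct growing solutions as power series in an unstable mode, in the spirit of \cite{grenier,cfl}.
The new difficulty there is to keep the radius of convergence fixed as the growth rate tends to zero.

\section{Geometric Images and Emulators}\label{sec:setup}

We first describe the images, and then the maps that advance them in time.

\subsection{Images of a gas}

Fix $d\ge2$.
A pixel holds a state $a=(\rho,m,E)$ in $V=\R\times\R^d\times\R$, and $g\in O(d)$ acts by $g\cdot a=(\rho,gm,E)$.
The pressure is $p=(\gamma-1)(E-|m|^2/2\rho)$ with $\gamma>1$.
The physical states form the convex set $\Omega=\{\rho>0,\ p>0\}$.
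The Euler flux in direction $\xi$ is
\begin{equation}\label{eq:euler}
f(a,\xi)=\Big(\xi\cdot m,\ \ (\xi\cdot m)\frac m\rho+p\,\xi,\ \ (\xi\cdot m)\frac{E+p}\rho\Big).
\end{equation}

Fix a \emph{rest state} $u=(\rho_0,0,E_0)\in\Omega$.
Let $\eta$ be the entropy function $-\rho\log(p\rho^{-\gamma})$ minus its first-order Taylor polynomial at $u$.
On $\Omega$, the Hessian $\eta''$ is positive definite and $\eta''\,\partial_af(a,\xi)$ is symmetric \cite{harten}.
We give $V$ the inner product $\eta''(u)$.
It is $O(d)$-invariant, so $V$ has orthonormal coordinates $(\sigma,y)\in\R^2\times\R^d$ in which $\sigma$ is a pair of scalars and $y$ is a constant multiple of $m$.

\begin{definition}[image]
An \emph{image} is a function $A:(\mathbb Z/N\mathbb Z)^d\to V$.
The group $B_d$ of signed permutation matrices acts by $(g\cdot A)(x)=g\cdot A(g^{-1}x)$.
\end{definition}

In the terms of \cite{gi}, this is two scalar images and one vector image.
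We identify a state with a constant image, and we write $\bar A$ for the mean of $A$.
The norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ of images are sums over pixels, without normalization.
The difference $\partial_jA(x)=A(x+e_j)-A(x)$ has adjoint $\partial_j^*A(x)=A(x-e_j)-A(x)$.
We put $\nabla A=(\partial_jA)_j$ and $\partial^*G=\sum_j\partial_j^*G_j$.

\subsection{Solvers and emulators}

Fix a compact, convex, $O(d)$-invariant set $\K\subset\Omega$ with $u$ in its interior.
Fix also a receptive field $Q=\{-r,\dots,r\}^d$ with $r\ge1$.

\begin{definition}[flux and emulator]
A \emph{flux} is a $C^2$ function $\phi=(\phi_1,\dots,\phi_d):\K^Q\to V^d$.
For a $\K$-valued image $A$, put $\phi[A](x)=\phi\big((A(x+q))_{q\in Q}\big)$.
The \emph{emulator} with flux $\phi$ is
\[
F_\phi(A)=A+\partial^*\phi[A].
\]
For a subgroup $H\le B_d$, we call $\phi$ \emph{$H$-equivariant} if $F_\phi(g\cdot A)=g\cdot F_\phi(A)$ for all $g\in H$, all $N$, and all $A$.
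We call $\phi$ \emph{analytic at rest} if it is real analytic near $(u,\dots,u)$.
\end{definition}

Every emulator is translation equivariant, runs on grids of every size, and conserves the mean $\bar A$.

\begin{definition}[reference solver]\label{def:solver}
A \emph{reference solver} is an emulator $F_*=F_{\phi^*}$ with the following properties, for some $\tau,\nu>0$.
\begin{enumerate}
\item The flux $\phi^*$ is $B_d$-equivariant and analytic at rest.
\item It is consistent: $\phi^*_j(a,\dots,a)=\tau f(a,e_j)$.
\item For every $N$ and every $\K$-valued $A$, the image $F_*(A)$ is $\Omega$-valued and
\begin{equation}\label{eq:entropy}
\sum_x\eta\big(F_*(A)(x)\big)\le\sum_x\eta\big(A(x)\big)-\nu\|\nabla A\|_2^2 .
\end{equation}
\end{enumerate}
\end{definition}

Viscosity and heat conduction vanish on constant images, so they enter only through \eqref{eq:entropy}.
Appendix~\ref{app:solver} checks these properties for a standard discretization of the Navier--Stokes equations.
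We now fix a reference solver, a compact neighborhood $\K_0\subset\operatorname{int}\K$ of $u$, and a number $\mathcal E>0$, which may be arbitrarily large.

\begin{definition}[one-step and rollout error]
A flux $\phi$ is \emph{$\eps$-accurate} if $\|\phi-\phi^*\|_{C^2(\K^Q)}\le\eps$.
An image $A$ is \emph{admissible} if $\|A-u\|_2\le\mathcal E$ and $F_*^t(A)$ is $\K_0$-valued for all $t\ge0$.
The \emph{rollout error} on the grid of side $N$ is
\[
\Err_N(\phi)=\sup_{A\text{ admissible}}\ \sup_{t\ge0}\ \|F_\phi^t(A)-F_*^t(A)\|_\infty .
\]
It is infinite if one of these rollouts of $F_\phi$ leaves $\K$.
\end{definition}

\section{Equivariance and rollout error}\label{sec:results}

We state the main theorem first, and then the results from which it follows.

\begin{definition}[protective group]
A subgroup $H\le B_d$ is \emph{protective} if
\begin{itemize}
\item[(P1)] every $H$-invariant tensor in $(\R^d)^{\otimes2}$ is a multiple of the identity, and
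\item[(P2)] every $H$-invariant tensor in $(\R^d)^{\otimes3}$ is symmetric in its three indices.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:list}
The group $B_d$ is protective.
No proper subgroup of $B_2$ is protective.
The proper protective subgroups of $B_3$ are the group $T_h$ of signed cyclic permutations and the group $T_d$ of signed permutations with an even number of minus signs.
\end{proposition}

\begin{definition}[symbol]
A \emph{symbol} is a linear map $R:\R^d\to\operatorname{End}(V)$.
For $H\le O(d)$, let $\mathcal R_H$ be the vector space of symbols with $R(g\xi)=gR(\xi)g^{-1}$ for all $g\in H$.
The symbol of a flux is
\[
S_\phi(\xi)=\sum_j\xi_j\,\partial_a\big[\phi_j(a,\dots,a)\big]_{a=u}.
\]
\end{definition}

The derivative of $F_\phi$ at $u$ multiplies the Fourier mode $e^{i\xi\cdot x}$ by $I-iS_\phi(\xi)+O(|\xi|^2)$, a trigonometric polynomial independent of $N$.
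Hence an $H$-equivariant flux has its symbol in $\mathcal R_H$.
Conversely, every $R\in\mathcal R_H$ is the symbol of the $H$-equivariant linear flux $\phi_j[A](x)=\frac12R(e_j)\big(A(x)+A(x+e_j)\big)$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $H\le B_d$.
\begin{itemize}
\item[(a)] If $H$ is protective, there are $c,C>0$ such that every $H$-equivariant, $\eps$-accurate flux with $\eps\le c$ satisfies
\[
\Err_N(\phi)\le C\eps\qquad\text{for all }N.
\]
\item[(b)] If $H$ is not protective, there is a nonempty open cone $\mathcal U_H\subset\mathcal R_H$ with the following property.
For every $H$-equivariant flux $\psi$ that is analytic at rest and has $S_\psi\in\mathcal U_H$, there are $c,C,\delta>0$ such that
\[
\Err_N(\phi^*+\eps\psi)\ge\delta\qquad\text{for all }0<\eps\le c\text{ and all }N\ge C/\eps .
\]
\item[(c)] If $d=3$ and $H\subset SO(3)$, for instance if $H$ is trivial, then the complement of $\mathcal U_H$ in $\mathcal R_H$ has Lebesgue measure zero.
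\end{itemize}
\end{theorem}

Thus one-step accuracy implies rollout accuracy, uniformly in time and grid size, if and only if $H$ is protective.
The rate in (a) is optimal, since a single step can already produce an error of order $\eps$.

To explain the dichotomy, write $S_*=S_{\phi^*}$.
By \eqref{eq:euler},
\begin{equation}\label{eq:Sstar}
S_*(\xi)(\rho,m,E)=\tau\Big(\xi\cdot m,\ (\gamma-1)E\,\xi,\ \frac{\gamma E_0}{\rho_0}\,\xi\cdot m\Big).
\end{equation}
This matrix is symmetric in our inner product.
For $\xi\neq0$ its kernel is $\mathcal Z(\xi)=\R e_\rho\oplus\xi^\perp$, where $e_\rho$ is the unit vector in the density direction and $\xi^\perp$ consists of the transverse momenta.
These are the entropy and shear waves.
Let $\Pi_\xi$ be the orthogonal projection onto $\mathcal Z(\xi)$.

\begin{definition}[acoustic and destabilizing symbols]
A symbol is \emph{acoustic} if it has the form
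\begin{equation}\label{eq:acoustic}
R(\xi)(\sigma,y)=\big((\xi\cdot y)\,b,\ (b'\cdot\sigma)\,\xi+T(\xi)y\big)
\end{equation}
with $b,b'\in\R^2$ and every $T(\xi)$ symmetric.
The \emph{defect} $\Delta(\phi)$ is the distance from $S_\phi$ to the space of acoustic symbols.
A symbol $R$ is \emph{destabilizing} if $R^\circ(\xi)=\Pi_\xi R(\xi)|_{\mathcal Z(\xi)}$ has a nonreal eigenvalue for some $\xi\ne0$.
\end{definition}

The symbol $S_*$ is acoustic, with $b=b'\neq0$ and $T=0$.
We take $\mathcal U_H$ to be the set of destabilizing symbols in $\mathcal R_H$, which is an open cone.

\begin{proposition}\label{prop:algebra}
Let $H\le B_d$.
(a) If $H$ is protective, every symbol in $\mathcal R_H$ is acoustic.
(b) Otherwise, some symbol in $\mathcal R_H$ is destabilizing.
(c) If $d=3$ and $H\subset SO(3)$, almost every symbol in $\mathcal R_H$ is destabilizing.
\end{proposition}

A protective group therefore forces $\Delta(\phi)=0$.
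The next theorem shows that the emulator then obeys its own second law of thermodynamics.

\begin{theorem}\label{thm:entropy}
There are $c,C>0$ with the following property.
For every $\eps$-accurate flux with $\eps\le c$, there is a symmetric $Z\in\operatorname{End}(V)$ with $\|Z\|\le C\eps$ such that the function
$\mathcal H(A)=\sum_x\eta(A(x))+\frac12\langle A-u,Z(A-u)\rangle$ satisfies
\[
\mathcal H(F_\phi(A))\le\mathcal H(A)-\tfrac\nu2\|\nabla A\|_2^2
\]
for every $N$ and every $\K$-valued $A$ with $\eps\|A-u\|_d+N\Delta(\phi)\le c$.
\end{theorem}

\begin{theorem}\label{thm:accuracy}
There are $c,C>0$ such that every $\eps$-accurate flux with $\eps\le c$ and $N\Delta(\phi)\le c$ has $\Err_N(\phi)\le C\eps$.
Moreover, $\|F_\phi^t(A)-\bar A\|_\infty\le C(t+1)^{-1/2}$ for every admissible $A$.
\end{theorem}

The converse needs more than linear instability.
The unstable waves have frequency of order $\eps$ and grow at a rate of order $\eps^2$.
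A general quadratic flux would compete with this growth at amplitude $\eps$, which would be compatible with an $O(\eps)$ rollout error.
We use the structure of \eqref{eq:euler} to show that the growth continues.

\begin{theorem}\label{thm:unstable}
Let $\psi$ be analytic at rest, with $S_\psi$ destabilizing.
There are $c,C,\delta>0$ with the following property.
For all $0<\eps\le c$, $N\ge C/\eps$, and $0<\iota\le c$, there are an admissible image $A$ with $\|A-u\|_2\le\iota$ and a time $t\le C\eps^{-2}\log(N/\iota)$ such that
\[
N^{-d/2}\,\big\|F_{\phi^*+\eps\psi}^t(A)-F_*^t(A)\big\|_2\ge\delta .
\]
\end{theorem}

The left side is the root mean square error over all pixels.
Theorem~\ref{thm:main} follows at once from Proposition~\ref{prop:algebra} and Theorems~\ref{thm:accuracy} and~\ref{thm:unstable}.
Since $\Delta(\phi)\le C\eps$ always holds, the same results determine how accurate an emulator has to be.
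A protective group needs $\eps$ below a constant.
Every other group needs $\eps=O(1/N)$ in the worst case, and a small multiple of $1/N$ suffices.
See Table~\ref{tab:groups}.

\begin{table}[h]
\centering
\begin{tabular}{clcc}
\toprule
$d$ & enforced group & accuracy needed & destabilizing errors\\
\midrule
2 & $B_2$ & constant & none\\
2 & any proper subgroup & order $1/N$ & an open cone\\
3 & $B_3$, $T_d$, $T_h$ & constant & none\\
3 & trivial, or rotations only & order $1/N$ & almost all\\
3 & any other subgroup & order $1/N$ & an open cone\\
\bottomrule
\end{tabular}
\caption{The one-step accuracy that guarantees accurate rollouts for all time on a grid of side $N$.}
\label{tab:groups}
\end{table}

\section{Consequences for Architectures}\label{sec:arch}

The networks of \cite{gi} can be put in conservative form by changing the output layer.
For each of the $2d$ directions $e=\pm e_j$, let the network predict the amount $\Phi_e(x)\in V$ sent from $x$ to $x+e$.
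To do so equivariantly, output tensors with one and with two extra indices, contract those indices with $e$ and $e\otimes e$, and add the results.
The flux $\phi_j(x)=\Phi_{e_j}(x)-\Phi_{-e_j}(x+e_j)$ is then $B_d$-equivariant.
Some conservation assumption is needed, since adding $\eps$ to every density at every step is equivariant and has unbounded rollout error.
The activations should be smooth, for example tensors gated by smooth functions of invariants.

Now let the flux error $\psi$ be an ordinary three-dimensional network with analytic activations, whose linear last layer also receives the input.
The symbol $S_\psi$ is a surjective linear function of the last-layer weights.
If those weights have a probability density, then $S_\psi$ is destabilizing with probability one.

Approximate equivariance, such as data augmentation provides, is enough up to a finite grid size.
The defect is at most the distance from $S_\phi$ to its average over $B_d$.
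Theorem~\ref{thm:accuracy} applies while this distance is below $c/N$, and Theorem~\ref{thm:unstable} shows that this order cannot be improved.

\section{Discussion}

For conservative emulators of a gas, these results answer the question of \cite{gi}.
Equivariance keeps the wave speeds of the resting gas real, and the benefit lies at wavelengths beyond order $1/\eps$ pixels.
The discrete group is enough for this purpose, but in two and three dimensions its rotations alone are not.

One limitation is the class of emulators.
We assume conservative form, one input frame, and accuracy in $C^2$, although the last follows by interpolation from uniform accuracy and a $C^3$ bound.
The networks trained in \cite{gi} are neither conservative nor smooth, so we do not claim that this mechanism caused the failures reported there.
The words ``almost every'' refer to generic errors, and not to the output of a particular training algorithm.

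A second limitation is the class of flows.
They are unforced disturbances of a resting gas, and the constants in Theorem~\ref{thm:accuracy} deteriorate as $\mathcal E$ grows or $\nu$ shrinks.
The failure in Theorem~\ref{thm:unstable} is slow, and it is exhibited on specially chosen plane waves.
Typical initial data, forced turbulence, and uniformly moving backgrounds are natural next cases.
A moving background is not fixed by $B_d$, and we expect Galilean symmetry to matter there.

\appendix
\section{Proofs}

The positive constants $c,C$ may change from line to line.
They depend on the data fixed in Section~\ref{sec:setup}, and in Appendix~\ref{app:unstable} also on $\psi$.
They never depend on $N$, on time, or on $\eps$.

\subsection{Proofs of Propositions \ref{prop:list} and \ref{prop:algebra}}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Condition (P1) says that only scalar matrices commute with $H$.
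For $B_d$, $T_h$, and $T_d$, the sign changes force a commuting matrix to be diagonal, and the permutations then force it to be scalar.
The groups $B_d$ and $T_h$ contain $-I$, so they have no nonzero invariant 3-tensor.
For $T_d$, the sign changes kill every component with a repeated index, and the permutations make the other six equal.
So these groups are protective.

A proper subgroup of $B_2$ has order at most four and is abelian.
Under (P1) it would consist of scalar matrices, which contradicts (P1).
For $d=3$, (P1) implies irreducibility.
The irreducible subgroups of $B_3$ are the five cubic point groups: $B_3$, $T_h$, $T_d$, and the rotation groups of the cube and of the tetrahedron.
The last two preserve the Levi-Civita tensor and violate (P2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algebra}(a) and (b)]
Under (P1) there is no invariant vector $k\neq0$, since $k\otimes k$ would be invariant.
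Write $R\in\mathcal R_H$ in blocks for the two scalars and the vector.
The scalar blocks, the mixed blocks, and the vector block are contractions of $\xi$ with invariant tensors of orders one, two, and three, respectively.
So (P1) and (P2) give \eqref{eq:acoustic}, which proves (a).

For (b), it suffices to find a skew-symmetric $R\in\mathcal R_H$ with some $R^\circ(\xi)\ne0$.
If (P1) fails, take a nonscalar matrix $M$ commuting with $H$ and put $R(\xi)=(M\xi)e_\rho^\top-e_\rho(M\xi)^\top$.
Then $R^\circ(\xi)\neq0$ for any $\xi\ne0$ that is not an eigenvector of $M$.

Suppose that (P1) holds and (P2) fails.
Reordering indices and antisymmetrizing gives an invariant trilinear form $T(\xi,y,z)\not\equiv0$ that is skew in $y,z$.
Use it as the vector block of $R$, with the other blocks zero.
Assume for contradiction that $T(\xi,y,z)=0$ whenever $y,z\perp\xi$.
For a unit vector $z$, the bilinear form $T(\cdot,\cdot,z)$ on $z^\perp$ vanishes on orthogonal pairs, so it is a multiple of the inner product.
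Its trace is $\sum_iT(e_i,e_i,z)$, because $T(z,z,z)=0$.
This trace is an invariant linear function of $z$, hence zero.
Together with $T(\xi,z,z)=0$, this gives $T(\xi,y,z)=0$ whenever $\xi\perp z$.
By skewness the same holds whenever $\xi\perp y$.
For independent $y,z$ we have $y^\perp+z^\perp=\R^d$.
Hence $T\equiv0$, a contradiction.
\end{proof}

Part (c) needs the following form of the crossing rule \cite{lax,frs}, for which we give a direct proof.

\begin{lemma}\label{lem:cross}
If $d=3$ and $R$ is not destabilizing, then some $R^\circ(\xi)$ has a repeated eigenvalue.
\end{lemma}

\begin{proof}
Otherwise the three eigenvalues are real and distinct for all $\xi\in S^2$.
The sphere is simply connected, so the largest eigenvalue has a continuous unit eigenvector $v(\xi)$.
We have $\mathcal Z(-\xi)=\mathcal Z(\xi)$ and $R^\circ(-\xi)=-R^\circ(\xi)$.
Thus $v(-\xi)$ is an eigenvector for the smallest eigenvalue of $R^\circ(\xi)$, and the middle eigenline is the same at $\pm\xi$.

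As a bundle over $\mathbb{RP}^2$, $\mathcal Z$ is therefore the sum of the middle eigenline and the two lines spanned by $v(\xi)\pm v(-\xi)$.
The line with the plus sign is trivial.
So the total Stiefel--Whitney class of $\mathcal Z$ is $(1+x)^j\in\mathbb F_2[x]/(x^3)$ for some $0\le j\le2$.
Adding the tautological line $\R\xi$ to $\mathcal Z$ gives a trivial bundle, so $(1+x)^{j+1}=1$.
But the three possible values are $1+x$, $1+x^2$, and $1+x+x^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algebra}(c)]
The non-destabilizing symbols form a semialgebraic subset of $\mathcal R_H$, by the Tarski--Seidenberg theorem.
It suffices to show that this set has no interior point.
Suppose that $R$ is one.
Since $H\subset SO(3)$, the curl symbol $W(\xi)(\sigma,y)=(0,\xi\times y)$ lies in $\mathcal R_H$.
The eigenvalues of $W^\circ(\xi)$ are $0$ and $\pm i|\xi|$.

Suppose first that $H$ contains a rotation of order three or four, with axis $\xi$.
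Then $R^\circ(\xi)$ commutes with this rotation, so it acts on the plane $\xi^\perp$ as multiplication by a complex number.
Adding a small multiple of $W$ makes that number nonreal, a contradiction.

Otherwise $H$ has one, two, or four elements, and it lies in the group $D$ generated by the half-turns about the axes of some orthonormal frame.
If $|H|=2$, we move $R$ slightly so that $R^\circ$ has distinct eigenvalues on the axis of $H$.
This is possible because the discriminant there is a polynomial on $\mathcal R_H$ that is nonzero at $W$.
Now take $\xi$ from Lemma~\ref{lem:cross}.
There are two cases.

\emph{Some $g\in H$ reverses $\xi$.}
Then $R^\circ(\xi)$ is conjugate to its negative, so its eigenvalues are $0,\pm\mu$.
A repeated eigenvalue forces $\mu=0$, so $\operatorname{tr}R^\circ(\xi)^2=0$.
Since $\operatorname{tr}W^\circ(\xi)^2<0$, the trace of $(R+sW)^\circ(\xi)^2$ is negative for all $s\ne0$ of a suitable sign.
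These symbols are destabilizing, a contradiction.

\emph{No element of $H$ reverses $\xi$.}
Then the frame can be chosen so that all three coordinates of $\xi$ are nonzero.
Index $\R e_\rho\oplus\R^3$ by $0,1,2,3$.
A symbol $R'\in\mathcal R_D\subset\mathcal R_H$ may have any multiples of $\xi_i$ in positions $(0,i)$ and $(i,0)$, and any multiple of $\xi_k$ in position $(i,j)$, where $\{i,j,k\}=\{1,2,3\}$.
So $R'(\xi)$ can be any $4\times4$ matrix with zero diagonal.

The matrices $R'^\circ(\xi)$ and the identity span $\operatorname{End}\mathcal Z(\xi)$.
Indeed, a matrix orthogonal to all of them, extended by zero on $\xi$, is diagonal, is traceless, and annihilates $\xi$, so it vanishes.
Finally, a real matrix with a repeated real eigenvalue is a limit of real matrices with nonreal eigenvalues.
To see this, take a block triangular form whose leading $2\times2$ block is triangular with that eigenvalue, and perturb its off-diagonal entries to have negative product.
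Multiples of the identity do not affect whether eigenvalues are real.
So $R+R'$ is destabilizing for arbitrarily small $R'$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}

\begin{properties}
Let $w$ be an image with mean zero, and let $M$ be a symmetric matrix.
Then
\begin{gather}
\|w\|_2\le CN\|\nabla w\|_2,\label{eq:poincare}\\
\|w\|_4^2\le C\|w\|_d\|\nabla w\|_2\le C\|w\|_2\|\nabla w\|_2,\label{eq:lady}\\
\langle\partial_jw,Mw\rangle=-\tfrac12\langle\partial_jw,M\partial_jw\rangle.\label{eq:parts}
\end{gather}
\end{properties}

\begin{proof}
Extend $w$ multilinearly to the continuous torus of side $N$.
This preserves the mean and changes each norm by a bounded factor.
Then \eqref{eq:poincare} is Poincar\'e's inequality.
The first inequality in \eqref{eq:lady} is scale invariant.
It is Ladyzhenskaya's inequality for $d=2$, and for $d\ge3$ it follows from $\|w\|_4^2\le\|w\|_d\|w\|_{2d/(d-2)}$ and Sobolev's inequality.
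The second holds because $\|w\|_d\le\|w\|_2$ for sums.
Identity \eqref{eq:parts} follows by expanding $\langle w+\partial_jw,M(w+\partial_jw)\rangle=\langle w,Mw\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Put $\psi=\phi-\phi^*$ and $\Delta=\Delta(\phi)$.
Let $S$ be an acoustic symbol closest to $S_\phi$, written as in \eqref{eq:acoustic}.
Since $S_*$ is acoustic, $S-S_*=O(\eps)$.
Thus $|b|\ge c$ and $n=b'-b=O(\eps)$.
Let $Z$ vanish on momenta and act on the scalars by
\[
\frac{nb^\top+bn^\top}{|b|^2}-\frac{(b\cdot n)\,bb^\top}{|b|^4}.
\]
Then $\|Z\|\le C\eps$ and $(I+Z)b=b'$.
Hence $(I+Z)S(\xi)$ is symmetric for every $\xi$.

Let $D=F_\phi(A)-A$ and $D_*=F_*(A)-A$.
These are differences of fluxes at neighboring pixels, so
\[
\|D\|_2+\|D_*\|_2\le C\|\nabla A\|_2,\qquad \|D-D_*\|_2\le C\eps\|\nabla A\|_2 .
\]
By locality and compactness, for small $\eps$ the values of $A$, $F_*(A)$, and $F_\phi(A)$ lie in a fixed compact convex set $\K'\subset\Omega$.
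Taylor's theorem and \eqref{eq:entropy} give
\begin{equation}\label{eq:H1}
\mathcal H(F_\phi(A))-\mathcal H(A)\le(-\nu+C\eps)\|\nabla A\|_2^2+\mathcal I,
\end{equation}
where $\mathcal I=\langle\eta'(A),D-D_*\rangle+\langle Z(A-u),D\rangle$.
Sum by parts, and use that differences are orthogonal to constants:
\[
\mathcal I=\sum_j\big\langle\partial_j\eta'(A),\psi_j[A]-\psi_j[\bar A]\big\rangle+\sum_j\big\langle Z\partial_jA,\phi_j[A]-\phi_j[\bar A]\big\rangle .
\]

Put $v=A-\bar A$, $\varrho(x)=|v(x)|+|\bar A-u|$, and $\Theta=\|\nabla A\|_2+\|\varrho v\|_2$.
First replace each argument $A(x+q)$ of the flux by $A(x)$, and then expand along the segment from $\bar A$ to $A(x)$.
This gives
\[
\|\psi_j[A]-\psi_j[\bar A]-S_\psi(e_j)v\|_2\le C\eps\Theta,\qquad
\|\phi_j[A]-\phi_j[\bar A]-S_\phi(e_j)v\|_2\le C\Theta .
\]
Since $\eta''(u)=I$, we also have $|\partial_j\eta'(A)-\partial_jA|\le C(\varrho+|\partial_jA|)|\partial_jA|$ at each pixel.
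As $v$ is bounded, it follows that
\[
\mathcal I=\sum_j\langle\partial_jv,M_jv\rangle+O\big(\eps\Theta\|\nabla A\|_2\big),\qquad M_j=(I+Z)S_\phi(e_j)-S_*(e_j).
\]

Each $M_j$ is a symmetric matrix of size $O(\eps)$ plus a matrix of size $O(\Delta)$.
By \eqref{eq:parts} and \eqref{eq:poincare}, the sum is at most $C(\eps+N\Delta)\|\nabla A\|_2^2$.
Jensen's inequality gives $N|\bar A-u|\le\|A-u\|_d$, and hence $\|v\|_d\le2\|A-u\|_d$.
So \eqref{eq:poincare} and \eqref{eq:lady} yield
\[
\|\varrho v\|_2\le\|v\|_4^2+|\bar A-u|\,\|v\|_2\le C\|A-u\|_d\|\nabla A\|_2 .
\]
Therefore $\mathcal I\le C(\eps+\eps\|A-u\|_d+N\Delta)\|\nabla A\|_2^2$, and \eqref{eq:H1} proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:accuracy}}

Call a translation equivariant linear map $L$ \emph{dissipative} if
\begin{equation}\label{eq:diss}
\|Lw\|_L^2\le\|w\|_L^2-\nu\|\nabla w\|_2^2\qquad\text{for all }w.
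\end{equation}
Here $\|\cdot\|_L$ is the $\ell^2$ norm for some inner product on $V$ that is uniformly equivalent to the fixed one.
Put $\|w\|_\star=\|w\|_\infty+\|\nabla w\|_2$.
We need two lemmas about such maps.

\begin{lemma}\label{lem:energy}
Let $L$ be dissipative, let $w$ have mean zero, and suppose that $\|G\|_2\le\beta\|w\|_4+\beta'$.
Then $\|Lw+\partial^*G\|_L^2\le(1+C\beta^4)\|w\|_L^2+C\beta'^2$.
\end{lemma}

\begin{proof}
Expand the square and sum by parts.
Since $L$ is a contraction that commutes with $\partial_j$, the left side is at most
\[
\|w\|_L^2-\nu\|\nabla w\|_2^2+C\|\nabla w\|_2\|G\|_2+C\|G\|_2^2\le\|w\|_L^2-\tfrac\nu2\|\nabla w\|_2^2+C\|G\|_2^2 .
\]
By \eqref{eq:lady}, $\|G\|_2^2\le C\beta^2\|w\|_2\|\nabla w\|_2+2\beta'^2$.
Young's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $L$ be dissipative, and let $b_t$ be either a positive constant or $(t+1)^{-1/2}$.
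Suppose that a finite sequence $w_0,w_1,\dots$ of images with mean zero satisfies
\[
\|w_t\|_2\le K(t+1)^{1/2}b_t,\qquad \|w_{t+1}-Lw_t\|_2\le K(t+1)^{-1/2}\big(\|w_t\|_\star+b_t\big).
\]
Then $\|w_t\|_\star\le C_Kb_t$, where $C_K$ does not depend on $b$ or on the length of the sequence.
\end{lemma}

\begin{proof}
By \eqref{eq:diss}, the multiplier of $L^n$ at a grid frequency $\xi\in(-\pi,\pi]^d$ has norm at most $Ce^{-cn|\xi|^2}$.
Comparison with an integral gives $N^{-d}\sum_{\xi\neq0}e^{-2cn|\xi|^2}\le C(n+1)^{-d/2}$.
Since $d\ge2$, Parseval's identity and Cauchy--Schwarz give
\[
\|L^nw\|_\star\le C(n+1)^{-1/2}\|w\|_2\qquad\text{whenever }\bar w=0 .
\]
Let $M=\max_t\|w_t\|_\star/b_t$.
For $0<\kappa\le\frac12$, put $n=\lfloor\kappa t\rfloor$ and write
\[
w_t=L^nw_{t-n}+\sum_{s=t-n}^{t-1}L^{t-1-s}(w_{s+1}-Lw_s).
\]
Here $n+1\ge\kappa(t+1)/2$, every index is at least $t/2$, and $\sum_s(t-s)^{-1/2}\le2\sqrt{\kappa t}$.
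Therefore $M\le CK\big(\kappa^{-1/2}+\kappa^{1/2}(M+1)\big)$.
Choose $\kappa$ with $CK\kappa^{1/2}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Let $A$ be admissible.
Put $A_t=F_\phi^t(A)$, $A_t^*=F_*^t(A)$, $v_t=A_t-\bar A$, and $v_t^*=A_t^*-\bar A$.
Suppose that $A_0,\dots,A_T$ are $\K$-valued.
We prove both estimates for $t\le T+1$, with constants independent of $T$.
For small $\eps$, the bound $\|A_{T+1}-A^*_{T+1}\|_\infty\le C\eps$ then shows that $A_{T+1}$ is $\K$-valued, because $\K_0\subset\operatorname{int}\K$.
The theorem follows by induction on $T$.
Steps 1 and 2 apply equally to the reference solver.

\emph{Step 1: entropy.}
For small $\eps$, $\mathcal H$ is comparable to the squared $\ell^2$ distance from $u$ on $\K'$-valued images.
Induction with Theorem~\ref{thm:entropy} gives $\|A_t-u\|_d\le\|A_t-u\|_2\le C\mathcal E$, so its hypothesis persists if $\eps$ and $N\Delta$ are small.
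Summing its inequality and using \eqref{eq:lady}, we obtain
\begin{equation}\label{eq:apriori}
\|v_t\|_2\le C,\qquad\sum_{t\le T}\|\nabla A_t\|_2^2\le C,\qquad\sum_{t\le T}\|v_t\|_4^4\le C .
\end{equation}
Next apply Theorem~\ref{thm:entropy} to $\bar A+sw$ and let $s\to0$.
The terms of $\mathcal H$ that are linear in the displacement from $\bar A$ are conserved.
The quadratic terms show that the derivative $L$ of $F_\phi$ at $\bar A$ is dissipative, for the inner product $\eta''(\bar A)+Z$.
Likewise, the derivative $L_*$ of $F_*$ at $\bar A$ is dissipative.

\emph{Step 2: decay.}
Let $\tilde\phi$ be $\phi$ minus its first-order Taylor polynomial at $(\bar A,\dots,\bar A)$, so that $v_{t+1}=Lv_t+\partial^*\tilde\phi[A_t]$.
For $\K$-valued images $X,Y$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:ftc}
\tilde\phi[X]-\tilde\phi[Y]=\sum_{q\in Q}M_q\,(X-Y)(\cdot+q),\qquad M_q=\int_0^1(D_q\tilde\phi)[Y+s(X-Y)]\,ds .
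\end{equation}
The partial derivative $D_q\tilde\phi$ is Lipschitz and vanishes at $\bar A$.
So $\|M_q\|\le C(\|X-\bar A\|+\|Y-\bar A\|)$ in each of the norms $\|\cdot\|_4$ and $\|\cdot\|_\star$.

Take $Y=A_t$, and let $X$ be its shift by $e_i$.
Then Lemma~\ref{lem:energy} applies to $w=\partial_iA_t$ with $\beta=C\|v_t\|_4$ and $\beta'=0$.
By \eqref{eq:apriori}, $\|\nabla A_t\|_2\le C\|\nabla A_s\|_2$ for all $s\le t$.
Averaging the squares over $s\le\min(t,T)$ gives $\|\nabla A_t\|_2\le C(t+1)^{-1/2}$.
The same choice in \eqref{eq:ftc} gives
\[
\|v_{t+1}-Lv_t\|_2\le C\|v_t\|_\star\|\nabla A_t\|_2\le C(t+1)^{-1/2}\|v_t\|_\star .
\]
Lemma~\ref{lem:smooth} now yields
\begin{equation}\label{eq:decay}
\|v_t\|_\star+\|v_t^*\|_\star\le C(t+1)^{-1/2}.
\end{equation}

\emph{Step 3: the error.}
The image $w_t=A_t-A_t^*$ has mean zero, and $w_0=0$.
With $\psi=\phi-\phi^*$, it satisfies
\[
w_{t+1}=L_*w_t+\partial^*G_t,\qquad G_t=\tilde\phi^*[A_t]-\tilde\phi^*[A_t^*]+\psi[A_t]-\psi[\bar A].
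\]
By \eqref{eq:ftc} and \eqref{eq:apriori}, $\|G_t\|_2\le C(\|v_t\|_4+\|v_t^*\|_4)\|w_t\|_4+C\eps$.
So Lemma~\ref{lem:energy} and \eqref{eq:apriori} give $\|w_t\|_2\le C\eps\sqrt t$.
The discrete product rule in \eqref{eq:ftc}, together with \eqref{eq:decay}, gives
\[
\|\partial^*G_t\|_2\le C(t+1)^{-1/2}\big(\|w_t\|_\star+\eps\big).
\]
Lemma~\ref{lem:smooth} with $b_t=\eps$ shows that $\|w_t\|_\infty\le C\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unstable}}\label{app:unstable}

We construct an exact plane wave solution that emerges from $u$ at time $-\infty$.
Its longitudinal momentum will be smaller than its amplitude by a factor $\eps$.
This makes every nonlinear term of the Euler flux small except the pressure, and the pressure term is absorbed by a correction to the energy.

\emph{Step 1: plane waves.}
By continuity and homogeneity, $S_\psi^\circ(k)$ has a nonreal eigenvalue for some $k\in\mathbb Z^d$ whose entries have greatest common divisor one.
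Write $S=S_*(k)$, $R=S_\psi(k)$, $\mathcal Z=\mathcal Z(k)$, and $\Pi=\Pi_k$.
Consider images $A(x)=u+a(k\cdot x)$, and let $\mathsf T$ be the shift $\mathsf Ta(y)=a(y+1)$.
On these images $\partial_j^*$ acts as $\mathsf T^{-k_j}-1$.
This is $\mathsf T^{-1}-1$ times a Laurent polynomial whose value at $1$ is $k_j$.
So $F_{\phi^*+\eps\psi}$ acts by
\[
a\mapsto a+(\mathsf T^{-1}-1)\big(h_*[a]+\eps h_\psi[a]\big),
\]
where $h_*$ and $h_\psi$ are fixed analytic functions of finitely many shifts of $a$.
We normalize them to vanish at $0$.
On constants, $h_*[a]=\tau f(u+a,k)-\tau f(u,k)$.

Put $\omega=e^{-i\vartheta}-1$.
The linear part of the map multiplies $e^{i\vartheta y}$ by a matrix $L(\vartheta)$ that satisfies
\begin{gather}
L(\vartheta)=I+\omega J(\vartheta),\qquad J(\vartheta)=S+O(\eps+|\omega|),\label{eq:J}\\
L(\vartheta)=I-i\vartheta S-i\eps\vartheta R-\vartheta^2D+O(|\vartheta|^3+\eps\vartheta^2),\label{eq:taylor}\\
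\|L(\vartheta)\|\le1-c|\omega|^2+C\eps^2,\label{eq:norm}
\end{gather}
where $D$ is a fixed real matrix.
The first two lines are Taylor expansions.
For the third, the second-order expansion of \eqref{eq:entropy} at $u$ bounds the squared norm for $\eps=0$ by $1-2\nu\sum_j|e^{ik_j\vartheta}-1|^2$.
This holds for rational $\vartheta/2\pi$, and so for all $\vartheta$.
The sum is at least $c|\omega|^2$ because $\gcd(k_j)=1$.
The term with $\psi$ adds at most $C\eps|\omega|$ to the norm, and Young's inequality gives \eqref{eq:norm}.

\emph{Step 2: the fastest growing mode.}
Let $M(\kappa)=\Pi(-i\kappa R-\kappa^2D)|_{\mathcal Z}$.
If $\kappa\ne0$ and $\mu$ is not an eigenvalue of $M(\kappa)$, then
\begin{equation}\label{eq:limit}
\eps^2\big(1+\eps^2\mu'-L(\eps\kappa')\big)^{-1}\longrightarrow(\mu-M(\kappa))^{-1}\Pi
\qquad\text{as }(\eps,\kappa',\mu')\to(0,\kappa,\mu).
\end{equation}
To see this, write $\eps^{-2}(1+\eps^2\mu'-L(\eps\kappa'))$ in blocks for $\mathcal Z\oplus\mathcal Z^\perp$ using \eqref{eq:taylor}.
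The diagonal blocks are $\mu-M(\kappa)+o(1)$ and $i\kappa'S/\eps+O(1)$, the other blocks are bounded, and $S$ is invertible on $\mathcal Z^\perp$.
Block inversion gives \eqref{eq:limit}, locally uniformly in $\mu$.
Integrating around small circles shows that each eigenvalue $\mu$ of $M(\kappa)$ yields an eigenvalue $1+\eps^2(\mu+o(1))$ of $L(\eps\kappa')$.

Let $\Lambda(\kappa)$ be the largest real part of an eigenvalue of $M(\kappa)$.
This function is continuous and even, and $\Lambda(0)=0$.
By \eqref{eq:norm}, $\Lambda(\kappa)\le C-c\kappa^2$.
The real matrix $\Pi R|_{\mathcal Z}$ has an eigenvalue with positive imaginary part, so $\Lambda(\kappa)>0$ for small $\kappa>0$.
Hence $\Lambda$ attains a maximum $\Lambda_0>0$ at some $\kappa_0>0$.
Choose an eigenvalue $\mu_0$ of $M(\kappa_0)$ with real part $\Lambda_0$.

Let $\theta$ be a multiple of $2\pi/N$ closest to $\eps\kappa_0$.
From now on we take $\eps$ sufficiently small and $\eps N$ sufficiently large.
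In this limit $\theta/\eps\to\kappa_0$, so we may assume $\kappa_0/2\le\theta/\eps\le2\kappa_0$.
The matrix $L(\theta)$ has an eigenvalue $\lambda=1+\eps^2(\mu_0+o(1))$, with a unit eigenvector $w$.
In particular $|\lambda|\ge1+\Lambda_0\eps^2/2$.

\emph{Step 3: a power series.}
We look for a solution of the form
\[
a_t(y)=U(\lambda^te^{i\theta y})\quad(t\le0),\qquad U(\zeta)=\sum_{\alpha,\beta\ge0,\ \alpha+\beta\ge1}U_{\alpha\beta}\,\zeta^\alpha\bar\zeta^\beta,\qquad U_{\beta\alpha}=\overline{U_{\alpha\beta}} .
\]
To each mode $(\alpha,\beta)$ we attach the quantities
\[
\ell=\alpha+\beta,\quad n=\alpha-\beta,\quad z=\lambda^\alpha\bar\lambda^\beta,\quad\omega=e^{-in\theta}-1,\quad s=|\omega|/\eps,\quad L=L(n\theta).
\]
The shift $\mathsf T$ multiplies $U_{\alpha\beta}$ by $e^{in\theta}$.
If $\mathcal N$ is the nonlinear part of $h_*+\eps h_\psi$, the equation to solve is
\begin{equation}\label{eq:modes}
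(z-L)U_{\alpha\beta}=\omega\,\mathcal N[U]_{\alpha\beta}.
\end{equation}
We claim that
\begin{equation}\label{eq:resolvent}
\|(z-L)^{-1}\|\le\frac C{\eps^2(\ell+s^2)}\qquad\text{for }\ell\ge2 .
\end{equation}
By \eqref{eq:norm}, $|z|-\|L\|\ge\eps^2(\ell\Lambda_0/2+cs^2-C)$.
This proves the claim when $\ell$ exceeds a constant.
For each of the finitely many remaining modes, $s$ is bounded and $(z-1)/\eps^2$ tends to a number with real part $\ell\Lambda_0>\Lambda(n\kappa_0)$.
So \eqref{eq:limit} applies if $n\ne0$, while $L=I$ if $n=0$.

\emph{Step 4: the nonlinear terms.}
Write $m(U)$ for the momentum component of $U$, and define
\[
\|U\|_X=\sum(\ell+s^2)|U_{\alpha\beta}|,\qquad\|U\|_Y=\sum(1+s)|U_{\alpha\beta}|,\qquad
\|U\|_\eps=\|U\|_X+\eps^{-1}\|k\cdot m(U)\|_Y .
\]
When monomials are multiplied, $\ell$ is additive and $s$ is subadditive.
So the norms $X$ and $Y$ are submultiplicative up to a factor $4$.
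They are shift invariant, they dominate the supremum on $|\zeta|\le1$, and
\[
\|U\|_Y\le2\|U\|_X,\qquad\|(\mathsf T-1)U\|_Y\le2\eps\|U\|_X .
\]
In particular, fixed analytic functions can be applied to $U$ and its shifts on a ball whose radius is independent of $\eps$ and $N$.

Let $e_E=(0,0,1)\in V$.
For a constant $a=(\rho,m,E)$, formulas \eqref{eq:euler} and \eqref{eq:Sstar} show that the nonlinear part of $h_*[a]$ is
\[
(k\cdot m)\,\chi(a)+P(a)\,Se_E,\qquad P(a)=-\frac{m\cdot m}{2(\rho_0+\rho)},
\]
where $\chi$ is analytic and $\chi(0)=0$.
Passing from constant arguments to general ones adds a finite sum $\sum_q\chi_q[a]\,(\mathsf T^q-1)a$, where the matrices $\chi_q$ are analytic and vanish at $0$.
Hence $\mathcal N[U]=G[U]+P(U)Se_E$, with
\[
G[U]=(k\cdot m(U))\,\chi(U)+\sum_q\chi_q[U]\,(\mathsf T^q-1)U+\eps\,\mathcal N_\psi[U].
\]
Here $\mathcal N_\psi$ is the nonlinear part of $h_\psi$.
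The factors $k\cdot m(U)$ and $(\mathsf T^q-1)U$ are linear in $U$ and have $Y$ norm at most $C\eps\|U\|_\eps$.
So on a small ball $\|U\|_\eps\le\varrho$, the map $\eps^{-1}G$ into $Y$ and the map $P$ into $X$ are $C\varrho$-Lipschitz.
Both vanish at $0$, and their values contain only modes with $\ell\ge2$.

\emph{Step 5: the linear estimate.}
Let $G$ and $P$ now be arbitrary series containing only modes with $\ell\ge2$.
Define a series $U'$ on these modes by $(z-L)U'=\omega(G+P\,Se_E)$.
We claim that
\begin{equation}\label{eq:linear}
\|U'\|_\eps\le C\big(\eps^{-1}\|G\|_Y+\|P\|_X\big).
\end{equation}
Fix a mode, drop its indices, and put $\Gamma=\eps^{-1}(1+s)|G|+(\ell+s^2)|P|$.
We must bound both $(\ell+s^2)|U'|$ and $\eps^{-1}(1+s)|k\cdot m(U')|$ by $C\Gamma$.
We may assume $\omega\neq0$, since otherwise $U'=0$.

Suppose first that $\eps^{-1}(1+s)\le2\kappa_0\ell$.
Then \eqref{eq:resolvent} gives $(\ell+s^2)|U'|\le C\eps^{-1}s(|G|+|P|)\le C\Gamma$.
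The second bound follows from the first.

Suppose instead that $2\kappa_0\eps\ell<1+s$.
Since $s\le2/\eps$, we have $\ell\eps^2\le C$, and so $|z-1|\le C\ell\eps^2$.
We also have $s\ge c$.
Indeed, if $s\le1$, then $|n|\theta\le2\kappa_0\eps\ell<2$, and hence $|\omega|\ge2\theta/\pi$.
By \eqref{eq:J}, $z-L=-\omega S+O(\eps^2(\ell+s^2))$.
Therefore
\[
(z-L)(U'+Pe_E)=\omega G+O\big(\eps^2(\ell+s^2)|P|\big),
\]
and \eqref{eq:resolvent} gives $(\ell+s^2)|U'|\le C\Gamma$.
For the second bound, take the density component of
\[
(z-1)U'=\omega\big(J(n\theta)U'+G+P\,Se_E\big).
\]
By \eqref{eq:Sstar}, the density components of $SU'$ and $Se_E$ are $\tau k\cdot m(U')$ and $0$.
Thus
\begin{equation}\label{eq:mass}
|k\cdot m(U')|\le C\eps\,(\ell/s+1+s)\,|U'|+C|G| .
\end{equation}
Multiplying by $\eps^{-1}(1+s)$ and using $s\ge c$ gives the second bound.
This proves \eqref{eq:linear}.

\emph{Step 6: conclusion.}
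The computation leading to \eqref{eq:mass}, applied to $(\lambda-L(\theta))w=0$, gives $|k\cdot m(w)|\le C\eps$.
So $U^1=2\delta(w\zeta+\bar w\bar\zeta)$ has $\|U^1\|_\eps\le C_1\delta$, and it solves \eqref{eq:modes} for $\ell=1$.
Consider the map $U\mapsto U^1+U'$, where $U'$ is built from $G[U]$ and $P(U)$ as in Step 5.
It preserves real series.
By Steps 4 and 5, it is a contraction of the ball $\|U\|_\eps\le2C_1\delta$ for a sufficiently small $\delta$ that is \emph{independent of $\eps$ and $N$}.
Its fixed point solves \eqref{eq:modes} and satisfies $\|U-U^1\|_X\le C\delta^2$.

After decreasing $\delta$, the images $A_t(x)=u+U(\lambda^te^{i\theta k\cdot x})$, $t\le0$, form a $\K$-valued orbit of $F_{\phi^*+\eps\psi}$ on the grid of side $N$.
The character $e^{2i\theta k\cdot x}$ is nontrivial, so
\[
N^{-d/2}\|A_0-u\|_2\ge2\sqrt2\,\delta-C\delta^2\ge2\delta .
\]
On the other hand, $\|A_{-t}-u\|_2\le CN^{d/2}|\lambda|^{-t}$, which is at most $\iota$ for some $t\le C\eps^{-2}\log(N/\iota)$.
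Take $A=A_{-t}$.
By \eqref{eq:entropy} and induction, the reference orbit of $A$ stays within $\ell^2$ distance $C\iota$ of $u$, provided $\iota$ is small.
So $A$ is admissible, and the root mean square error at time $t$ is at least $2\delta-C\iota\ge\delta$. \qed

\subsection{A reference solver}\label{app:solver}

We check that Definition~\ref{def:solver} is satisfied by a scheme of the kind introduced by Tadmor \cite{tadmor}.
The entropy variables $W=\eta'(a)$ range over a half-space.
In these variables, $f(a,e_j)=\Psi_j'(W)$ for analytic potentials $\Psi_j$.
The viscous and heat fluxes have the form $\sum_iK_{ji}(a)\,\partial_{x_i}W$, where the block matrix $(K_{ji})$ is positive semidefinite \cite{harten,hfm}.
We take constant transport coefficients, so that $K$ is analytic.

Let $\delta_j=\frac12(\partial_j-\partial_j^*)$ be the centered difference.
Let $\mu>0$ be a numerical viscosity, which may be arbitrarily small.
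With $W=\eta'(A)$, define
\[
F_*(A)=A+\tau\sum_j\Big(\partial_j^*\int_0^1\Psi_j'(W+s\,\partial_jW)\,ds+\sum_i\delta_j\big(K_{ji}(A)\,\delta_iW\big)-\mu\,\partial_j^*\partial_jA\Big).
\]
This is an emulator with $r=2$, since $\delta_jY=-\partial_j^*(Y+\frac12\partial_jY)$.
It is analytic, consistent, and $B_d$-equivariant.

In $\langle W,F_*(A)-A\rangle$, the first term contributes $\tau\sum_{j,x}\partial_j\big(\Psi_j(W)\big)(x)=0$.
The second is nonpositive.
The third is at most $-c\tau\mu\|\nabla A\|_2^2$, by the uniform convexity of $\eta$ on $\K$.
For small $\tau$, the values of $F_*(A)$ stay in a compact convex subset of $\Omega$, and the Taylor remainder of the entropy is at most $C\tau^2\|\nabla A\|_2^2$.
Hence \eqref{eq:entropy} holds for all sufficiently small time steps.

\end{document}
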